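# THE CLOSURE OF THE UNIVERSAL POTENTIALS FOR NONCONVEX SIMPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a continuous function $g$ on $\mathbb R^n$, with $g(x)\ge-\beta(1+|x|)$ for some $\beta$, *universal* if $\int_0^T g(x)+h(x')\,dt$ attains its minimum for all $T$, all prescribed end points, and every lower semicontinuous superlinear $h$. We prove that the locally uniform limits of universal potentials are exactly the continuous functions whose strict superlevel sets have convex components. If $n\ge2$ and only differentiable $h$ are admitted, the limits are exactly those satisfying the minimum principle. For $n\ge3$ a single quartic polynomial $h$ already enforces this principle. For $n\le2$ each differentiable superlinear $h$ has a dense set of potentials giving existence.

## INTRODUCTION

When $h$ is not convex, the solvability of

$$\text{(P)}\qquad \text{Minimize } I(x)=\int_0^T g(x(t))\,dt+\int_0^T h(x'(t))\,dt\ :\quad x(0)=a,\ x(T)=b$$

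in $W^{1,1}([0,T],\mathbb R^n)$ depends on the potential $g$. Some potentials give existence for every $h$ with suitable growth: the monotone ones when $n=1$ [M], and the concave ones for all $n$ [C-C]. Cellina and Mariconda [C-M] found that for $n=1$ such potentials are dense among the continuous functions, so that existence imposes no visible shape on $g$. Their tool, a one-sided Liapunov theorem [A-C], fails for $n\ge2$ [A-M]. They suggested that some weaker density statement might hold there.

Later work gave broader sufficient conditions for scalar $x$ [F-M-O, C-P2] and a density theorem for scalar multiple integrals [C-P1]. For vector-valued $x$ there are existence theorems under structural hypotheses on the Lagrangian [R, Ca-O, Zg], and generic existence theorems in which the whole integrand is varied [Zs].

This note asks which shapes a potential can have if it gives existence for all $h$ at once. In other words, we look for the *closure* of the set of these potentials. To our knowledge it has been determined only for $n=1$.

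Theorem 1 gives the answer in every dimension, for lower semicontinuous superlinear $h$ and potentials with a linear lower bound. The closure consists of those $g$ for which *each connected component of each set $\{g>c\}$ is convex*. The density theorem of [C-M] thus reflects the fact that connected subsets of the line are convex. For $n\ge2$ the closure is nowhere dense.

The integrands that enforce this convexity have a corner at the origin. If $h$ is required to be differentiable and $n\geq 2$, the closure is strictly larger: it consists of the functions satisfying the *minimum principle* (Theorem 2). Finally, one may try to recover density by letting the dense set depend on the differentiable function $h$. This succeeds for every such $h$ if and only if $n\le2$ (Theorem 3).

## NOTATION AND PRELIMINARY RESULTS

The space $\mathscr C(\mathbb R^n)$ carries the topology of locally uniform convergence. An *arc* is an absolutely continuous map from a compact interval into $\mathbb R^n$. A function $u$ is *semiconcave* if $u-C|\cdot|^2$ is concave for some $C$. A *critical point* is a point of differentiability at which the gradient vanishes.

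**Growth conditions.** The function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is always lower semicontinuous and not identically $+\infty$, and $h(v)/|v|\to+\infty$ as $|v|\to\infty$. "Differentiable" means finite and differentiable everywhere. Whenever $g$ is used in (P), it is continuous and

$$g(x)\ge-\beta(1+|x|)\quad\text{for some }\beta>0. \tag{G}$$

If $I$ is infinite on all admissible arcs, each of them counts as a solution.

Let $h^{**}$ be the bipolar of $h$, and fix $\gamma$ with $h(v)\ge h^{**}(v)\ge|v|-\gamma$. The relaxed problem (PR), in which $h^{**}$ replaces $h$, has a solution by the direct method.

If $v$ is measurable and $h^{**}(v)<\infty$ a.e., there are measurable $\lambda_i\ge0$ and $v_i$, $0\le i\le n$, with $h(v_i)<\infty$ and

$$\sum\lambda_i=1,\qquad v=\sum\lambda_iv_i,\qquad h^{**}(v)=\sum\lambda_ih(v_i)\quad\text{a.e.}; \tag{1}$$

see [E-T, Chapter IX, §3]. Where $h^{**}(v)<h(v)$, one of the vectors $w=\lambda_i(v_i-v)$ is nonzero. For $|\theta|\le1$, the point $v+\theta w$ is a convex combination of $v_0,\dots,v_n$ with coefficients affine in $\theta$. After shortening $w$, we therefore have on this set a measurable $w$ with

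$$0<|w|\le1,\qquad h^{**}(v+\theta w)+h^{**}(v-\theta w)\le2h^{**}(v)\quad(|\theta|\le1). \tag{2}$$

**Lemma 1.** *Fix $g$, $h$, $a\in\mathbb R^n$, $A\in\mathbb R$ and $r>0$. For $T$ small, every arc with $x(0)=a$ and $I(x)\le AT$ stays in $B(a,r)$.*

*Proof.* For $R=\max|x-a|$ we have $AT\ge R-\gamma T-\beta T(1+|a|+R)$. Hence $R=O(T)$. □

Let $x$ be an arc with $\int h^{**}(x')<\infty$. We say that $x$ is *realizable* on a compact interval $J$ if some arc $\bar x$ on $J$, equal to $x$ at the ends of $J$, satisfies

$$\int_Jh(\bar x')\le\int_Jh^{**}(x'),\qquad\int_Jg(\bar x)\le\int_Jg(x).$$

It is *realizable near $t$* if it is realizable on all compact subintervals of some neighbourhood of $t$. If a solution of (PR) is realizable on $[0,T]$, then (P) has a solution.

**Lemma 2.** *Let $x$ be realizable on each of at most countably many nonoverlapping intervals $J_k\subset J$, and let $h(x')=h^{**}(x')$ a.e. on the rest of $J$. Then $x$ is realizable on $J$. In particular, this conclusion holds if $x$ is realizable near every interior point of $J$.*

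*Proof.* Let $\bar x_k$ realize $x$ on $J_k$. Set $\bar v=\bar x_k'$ on $J_k$ and $\bar v=x'$ elsewhere. Then $\int_Jh(\bar v)\le\int_Jh^{**}(x')$, so $\bar v\in L^1$. The function $\bar v-x'$ has integral zero on each $J_k$. Hence a primitive of $\bar v$ equals $\bar x_k$ on each $J_k$ and $x$ elsewhere, and it realizes $x$.

For the last assertion, divide the interior of $J$ into countably many sufficiently small compact intervals. □

The next lemma is a local form of the theorem of Cellina and Colombo, and the argument is theirs.

**Lemma 3.** *If $g$ is concave near $x(t_0)$, then $x$ is realizable near $t_0$.*

*Proof.* Let $g$ be concave on $B(x(t_0),2r)$. Take $J$ so close to $t_0$ that $x(J)\subset B(x(t_0),r)$ and $\int_J(h^{**}(x')+\gamma)<r$. Let $\xi(t)$ be a bounded measurable supergradient of $g$ at $x(t)$, and let $\Xi$ be a primitive of $\xi$.

Decompose $x'$ as in (1), and partition $J$ into countably many measurable sets on each of which all $v_i$ and $h(v_i)$ are bounded. Liapunov's theorem gives a measurable $\bar v(t)\in\{v_0(t),\dots,v_n(t)\}$ such that

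$$(\bar v,\ h(\bar v),\ \Xi\cdot\bar v)\qquad\text{and}\qquad(x',\ h^{**}(x'),\ \Xi\cdot x')$$

have the same integral over each of these sets. Summation gives $\int_Jh(\bar v)=\int_Jh^{**}(x')$. Thus $\int_J|\bar v|<r$, and the other two identities can be summed as well.

A primitive $\bar x$ of $\bar v$ therefore has the end values of $x$ and stays in $B(x(t_0),2r)$. Moreover,

$$\int_J\big(g(\bar x)-g(x)\big)\le\int_J\xi\cdot(\bar x-x)=-\int_J\Xi\cdot(\bar v-x')=0.\qquad\square$$

The one-sided Liapunov theorem does hold in $\mathbb R^n$ for affine arcs.

**Lemma 4.** *Let $x$ be affine on $J$ with $h^{**}(x')<\infty$, and let $\nu\in\mathbb R^n$, $r>0$. There is an arc $\bar x$ with the same end values such that*

$$\int_Jh(\bar x')=\int_Jh^{**}(x'),\qquad|\bar x-x|<r,\qquad\nu\cdot\bar x\ge\nu\cdot x.$$

*Proof.* Decompose the constant $x'$ as in (1), with $\nu\cdot v_0\ge\dots\ge\nu\cdot v_n$. Divide $J$ into short intervals. On each, use the velocities $v_0,\dots,v_n$ in this order, for the fractions $\lambda_0,\dots,\lambda_n$ of its length. Then $\nu\cdot(\bar x-x)$ is concave on each short interval and vanishes at its ends. □

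**Definition.** (i) $\mathscr Q$ is the set of $g\in\mathscr C(\mathbb R^n)$ such that, for every $c$, every connected component of $\{g>c\}$ is convex.

(ii) $\mathscr M$ is the set of $g\in\mathscr C(\mathbb R^n)$ such that $\min_{\overline\Omega}g=\min_{\partial\Omega}g$ for every nonempty bounded open set $\Omega$.

(iii) For a compact convex polytope $P$ with nonempty interior, put $d_P=\operatorname{dist}(\cdot,\mathbb R^n\setminus P)$. Then $\mathscr D_n$ is the set of finite sums

$$g=c+\sum_j\alpha_j\min\{d_{P_j},\delta\},\qquad c\in\mathbb R,\quad \alpha_j,\delta>0,$$

for which the shells $\{x\in P_j:d_{P_j}(x)\le\delta\}$ are pairwise disjoint.

The set $\mathscr M$ is closed. It is also nowhere dense, since any function can be altered outside a prescribed ball so as to violate (ii). The class $\mathscr D_n$ is modelled on the piecewise affine potentials of [C-M].

For a unit vector $e$, let $\pi_e$ be the orthogonal projection onto $e^\perp$. The following test is of the kind used for quasiconvexity in [B-G-J].

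**Lemma 5.** *The set $\mathscr Q$ is closed. If $g\in\mathscr C(\mathbb R^n)\setminus\mathscr Q$, there are a point $p$, a unit vector $e$, a vector $\nu\perp e$ and $\lambda,C,r>0$ such that*

$$g(p+y)\ge g(p)+\nu\cdot y+\lambda(e\cdot y)^2-C|\pi_ey|^2\qquad(|y|\le r). \tag{3}$$

*Proof.* First, $g\notin\mathscr Q$ if and only if there are points $q_0,q_1,q_2$ with

$$c:=\min_{[q_1,q_2]}g<\min_{[q_0,q_1]\cup[q_0,q_2]}g. \tag{4}$$

Indeed, (4) exhibits a nonconvex component of $\{g>c\}$. If (4) never holds, then on any component $U$ of a strict superlevel set the relation $[y,z]\subset U$ is an equivalence relation with open classes, so $U$ is convex. Since (4) is an open condition on $g$, the set $\mathscr Q$ is closed.

Assume (4). By Taylor's formula and Young's inequality, it suffices to find a smooth $\varphi$ touching $g$ from below near a point $p$, and a vector $e\ne0$, with

$$D\varphi(p)e=0<D^2\varphi(p)(e,e).$$

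This property is invariant under affine changes of coordinates. The points in (4) are not collinear. Writing $x=(x_1,x_2,z)$ with $z\in\mathbb R^{n-2}$, we may thus assume $q_0=0$ and $q_{1,2}=(\pm1,1,0)$.

For small $\tau>0$, consider

$$D=\{|x_1|\le x_2\le1+2\tau,\ |z|\le\tau\}.$$

There is $c'>c$ such that $g\ge c'$ on $D\cap\{x_2=|x_1|\}$. Put

$$f(x)=1+\tau-x_2+\delta x_1^2-\kappa|z|^2,\qquad\delta=\frac{\tau}{(1+2\tau)^2},\quad\kappa=\frac{1+2\tau}{\tau^2}.$$

Then $f\le0$ at the points of $D$ where $x_2=1+2\tau$ or $|z|=\tau$. Hence $g\ge c'$ on $\partial D\cap\{f>0\}$.

Let $q\in[q_1,q_2]$ satisfy $g(q)=c$, and note that $f(q)\ge\tau$. For $0<\epsilon<\tau(c'-c)$, the function $g+\epsilon/f$ attains its minimum over $D\cap\{f>0\}$, and this minimum is less than $c'$. It is therefore attained at an interior point $p$ of $D$.

Take $\varphi=g(p)+\epsilon/f(p)-\epsilon/f$ and $e=(1,2\delta p_1,0)$. Then $D\varphi(p)e=0$ and $D^2\varphi(p)(e,e)=2\delta\epsilon/f(p)^2>0$. □

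**Proposition 1.** $\mathscr Q\subset\overline{\mathscr D_n}$.

*Proof.* Fix $g\in\mathscr Q$, a closed ball $B$ and $\epsilon>0$. Put $c_k=\min_Bg+k\epsilon$ and $A_k=B\cap\{g\ge c_k\}$. Choose $m$ with $A_{m+1}=\emptyset$.

Starting from $S_{m+1}=\emptyset$, we construct for $k=m,\dots,1$ a finite union $S_k$ of disjoint convex polytopes with

$$A_k\cup S_{k+1}\subset\operatorname{int}S_k,\qquad S_k\subset\{g>c_{k-1}\}.$$

The compact set $A_k\cup S_{k+1}$ lies in $\{g>c_{k-1}\}$. It meets finitely many components $U$ of this set, each in a compact set. Since $U$ is open and convex, that compact set lies in the interior of a convex polytope contained in $U$. These polytopes form $S_k$.

The polytopes $P$ of all the $S_k$ have pairwise disjoint boundaries. For small $\delta$, therefore,

$$\tilde g=c_0+\frac\epsilon\delta\sum_P\min\{d_P,\delta\}$$

belongs to $\mathscr D_n$, and the polytopes of $S_k$ contribute exactly $\epsilon$ on $A_k$.

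Let $x\in B$ and $c_k\le g(x)<c_{k+1}$. At $x$, each of $S_1,\dots,S_k$ contributes $\epsilon$, the set $S_{k+1}$ contributes between $0$ and $\epsilon$, and the others contribute nothing. Hence $|\tilde g-g|\le\epsilon$ on $B$. □

**Proposition 2.** *Every $g\in\mathscr M$ is a limit of semiconcave functions $u$ that satisfy* (G) *and, for some $\eta=\eta(u)>0$,*

$$\min_{|y|\le s}u(x+y)\le u(x)-\eta s\qquad(x\in\mathbb R^n,\ s>0). \tag{5}$$

*Proof.* Fix $\epsilon>0$ and an open ball $B=B(0,R)$ with $R>1$. For $z\in\overline B$, the component of $\{g<g(z)+\epsilon\}$ containing $z$ is unbounded, because $g\in\mathscr M$. It therefore contains a polygonal path from $z$ to the exterior of $\overline B$. Points near $z$ can be joined to this path by a short segment. By compactness, there is $L>0$ such that each $x\in B$ is joined to $\partial B$ by a path of length at most $L$ on which $g\le g(x)+2\epsilon$.

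Put $m=\min_{\overline B}g$ and $\eta=\min\{1,\epsilon/L\}$. Let $g_0=g$ on $B$ and $g_0(x)=m-|x|$ elsewhere. For $1$-Lipschitz paths $\zeta:[0,\infty)\to\mathbb R^n$ and $\Lambda>0$, define

$$\Phi(\zeta)=\sup_{s\ge0}\{g_0(\zeta(s))+\eta s\},\qquad u(x)=\inf_\zeta\{\Phi(\zeta)+\Lambda|x-\zeta(0)|^2\}.$$

For $x\in B$, follow the above path at unit speed until it first meets $\partial B$, and then continue radially outward. This gives $u(x)\le g(x)+3\epsilon$. In the other direction,

$$u(x)\ge\inf_z\{g_0(z)+\Lambda|x-z|^2\}\ge m-|x|-\frac1{4\Lambda}.$$

By uniform continuity, the middle term is at least $g(x)-\epsilon$ on $B(0,R-1)$ when $\Lambda$ is large. Also, $u-\Lambda|\cdot|^2$ is a real-valued infimum of affine functions, so $u$ is semiconcave.

Finally, $\Phi(\zeta(s+\cdot))\le\Phi(\zeta)-\eta s$. Hence

$$u(x+\zeta(s)-\zeta(0))\le\Phi(\zeta)+\Lambda|x-\zeta(0)|^2-\eta s.$$

Taking the infimum over $\zeta$ gives (5). □

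We shall perturb these functions by a series of Weierstrass type. Let the unit vectors $\omega_k$ take each value in a countable dense subset of the sphere infinitely often, and set

$$\rho(x)=\sum_{k\ge1}k!\,r_k^2\cos\frac{\omega_k\cdot x}{r_k},\qquad r_k=2^{-k^2}.$$

The function $\rho$ is bounded, Lipschitz, and of class $C^{1,\alpha}$ for all $\alpha<1$. The second half of the next proof is a finite difference version of the classical second variation test for singular arcs [K].

**Lemma 6.** *Let $h$ be differentiable and let $x$ solve* (PR). *Suppose that on an open set $\Omega$ the potential $g$ has no critical point and equals $u+\psi\rho$, where $u$ is locally semiconcave and $\psi\in C^2(\Omega)$ is positive. Then $h(x')=h^{**}(x')$ a.e. on $x^{-1}(\Omega)$.*

*Proof.* It suffices to work on a compact interval $J$ such that $x(J)$ lies in an open ball $B$, with $\overline B\subset\Omega$, on which $u$ is semiconcave.

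*Claim* (a). The set $Z=\{t\in J:x'(t)=0\}$ is null.

*Proof of the claim.* Decompose $0$ as in (1). Then $h^{**}(v)\le\sum\lambda_ih(v_i+v)$, with equality at $v=0$. So the convex function $h^{**}$ is differentiable at $0$.

On $B$, the function $g$ is the sum of a concave function and a $C^1$ function. Its superdifferential is thus upper semicontinuous with nonempty compact values, and it equals $\{0\}$ only at critical points. Choosing elements of maximal norm, we get a bounded measurable supergradient $\xi(t)\ne0$ at $x(t)$. Let $\Xi$ be a primitive of $\xi$.

Let $y$ be Lipschitz and zero at the ends of $J$, with $y'=0$ off $Z$. As $\delta\downarrow0$,

$$\int_J\big(h^{**}(x'+\delta y')-h^{**}(x')\big)=\delta\,\nabla h^{**}(0)\cdot\int_Zy'+o(\delta)=o(\delta),$$

while $\int_J(g(x+\delta y)-g(x))\le\delta\int_J\xi\cdot y+o(\delta)$. Minimality, applied with $\pm y$, gives $\int_J\xi\cdot y=0$. Thus $\int_Z\Xi\cdot y'=0$ for every bounded $y'$ with integral zero on $Z$. It follows that $\Xi$ is a.e. constant on $Z$, so $\xi=0$ a.e. on $Z$. Hence $Z$ is null.

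*Claim* (b). The set $E=\{t\in J:h^{**}(x'(t))<h(x'(t))\}$ is null.

*Proof of the claim.* Suppose not. Take $w$ as in (2) on $E$, for $v=x'$, and let $w=0$ elsewhere. By (a), there is a Lebesgue point $t_0\in E\cap\operatorname{int}J$ of $w$ at which $x'(t_0)$ exists and is nonzero. Choose a value $\omega$ of the sequence $(\omega_k)$ with

$$\sigma:=|\omega\cdot x'(t_0)|>0,\qquad\omega\cdot w(t_0)\ne0.$$

Let $k\to\infty$ through the indices with $\omega_k=\omega$, and write $r=r_k$. The positive constants below do not depend on $k$.

The affine function $\omega\cdot(x(t_0)+(t-t_0)x'(t_0))/r$ takes a value in $2\pi\mathbb Z$ at some $t_k\in[t_0,t_0+2\pi r/\sigma]$. Put $l=\min\{1,1/(2\sigma)\}$ and $J_k=[t_k,t_k+lr]$. For large $k$, differentiability at $t_0$ gives

$$\cos\frac{\omega\cdot x(t)}r\ge\frac12\quad\text{on }J_k. \tag{6}$$

Divide $J_k$ into $n+1$ equal parts, and let $m_0,\dots,m_n$ be the integrals of $w$ over them. Since $t_0$ is a Lebesgue point, $|\omega\cdot m_i|\ge c_1r$ for all $i$. The $m_i$ are linearly dependent, so $\sum\theta_im_i=0$ for some $\theta_i$ with $\max|\theta_i|=1$.

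Let $y$ vanish off $J_k$ and have derivative $\theta_iw$ on the $i$th part. Then $y$ is $1$-Lipschitz and $|y|\le r$. Also $|\omega\cdot y|\ge c_1r/2$ at an end of one of the parts. Therefore

$$\int_{J_k}(\omega\cdot y)^2\ge c_2r^3. \tag{7}$$

Write $\Delta f=f(x+y)+f(x-y)-2f(x)$. By (2) and minimality,

$$\int_{J_k}\Delta g\ge0. \tag{8}$$

To estimate $\Delta\rho$, we use the identity

$$\cos(\phi+s)+\cos(\phi-s)-2\cos\phi=-2\cos\phi\,(1-\cos s).$$

For the $k$th term we apply (6) and the bound $1-\cos s\ge s^2/3$, valid for $|s|\le1$. For the other terms we apply $2(1-\cos s)\le\min\{s^2,4\}$. On $J_k$ this gives

$$\Delta\rho\le-\frac{k!}3(\omega\cdot y)^2+r^2\sum_{j<k}j!+4\sum_{j>k}j!\,r_j^2=-\frac{k!}3(\omega\cdot y)^2+o(k!\,r^2).$$

Moreover $\Delta u\le Cr^2$. Since $\rho$ is Lipschitz,

$$\Delta(\psi\rho)=\psi(x)\Delta\rho+(\nabla\psi(x)\cdot y)\big(\rho(x+y)-\rho(x-y)\big)+O(r^2)=\psi(x)\Delta\rho+O(r^2).$$

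On $\overline B$ the function $\psi$ lies between two positive constants. So (7) yields $\int_{J_k}\Delta g\le-c_3k!\,r^3+o(k!\,r^3)$, which contradicts (8). □

## MAIN RESULTS

Let $\mathscr E(h)$ be the set of $g\in\mathscr C(\mathbb R^n)$ satisfying (G) for which (P) has a solution for all $T>0$ and $a,b\in\mathbb R^n$. Set

$$\mathscr U=\bigcap_h\mathscr E(h),\qquad\mathscr U_d=\bigcap_{h\text{ differentiable}}\mathscr E(h),$$

where $h$ is subject to the growth conditions above. Thus $\mathscr U$ is the set of universal potentials. For a unit vector $e$, put

$$W(s)=(s^2-1)^2,\qquad h_e(v)=W(e\cdot v)+|\pi_ev|^2.$$

**Theorem 1.** *For every $n\ge1$ we have $\mathscr D_n\subset\mathscr U\subset\mathscr Q$ and $\overline{\mathscr U}=\mathscr Q$.*

*Proof.* By Lemma 5 and Proposition 1, only the two inclusions remain to be proved.

*Claim* (a). $\mathscr D_n\subset\mathscr U$.

*Proof of the claim.* Let $g\in\mathscr D_n$ and let $x$ solve (PR). We may assume that its cost is finite. By Lemma 2, it suffices to show that $x$ is realizable near each $t_0\in(0,T)$. Put $z=x(t_0)$.

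The $j$th term of $g$ is concave on $P_j$ and locally constant off the $j$th shell. If $z$ lies on none of the boundaries $\partial P_j$, then $g$ is concave near $z$, and Lemma 3 applies.

Now let $z\in\partial P$, where $P=P_j$. Since the shells are disjoint,

$$g=g(z)+\alpha_j\min\{d_P,\delta\}$$

on some open ball $B$ centred at $z$. We show that $x$ is realizable on every interval $[s,t]$ that it maps into $B$. We use induction on the number of facets of $P$ met by $x((s,t))$. If this number is zero, Lemmas 3 and 2 apply.

Otherwise, let $F$ be one of these facets. Let $s'$ and $t'$ be the infimum and supremum of the times in $(s,t)$ at which $x$ lies in $F$. The induction hypothesis applies to $[s,s']$ and $[t',t]$; degenerate intervals are discarded.

On $[s',t']$, let $\ell$ be the affine arc from $x(s')$ to $x(t')$. It lies in $F\cap B$, and $\int h^{**}(\ell')\le\int h^{**}(x')$ by Jensen's inequality. Apply Lemma 4 to $\ell$, with $\nu$ the outer normal of $F$ and $r$ small. The resulting arc $\bar x$ lies in $B\setminus\operatorname{int}P$. Hence $g(\bar x)=g(z)\le g(x)$ on $[s',t']$, and $\bar x$ realizes $x$ there. Lemma 2 completes the induction.

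*Claim* (b). $\mathscr U\subset\mathscr Q$.

*Proof of the claim.* Let $g\notin\mathscr Q$ satisfy (G), and take $p,e,\nu,\lambda,C,r$ from Lemma 5. Consider (P) with

$$h(v)=h_e(v)+|\nu\cdot v|,\qquad a=b=p.$$

Sawtooth arcs with velocities $\pm e$ show that the infimum is at most $Tg(p)$.

Suppose that $x=p+y$ is a solution. For $T$ small, Lemma 1 gives $|y|\le r$, and we may also assume $T\le1$ and $CT^2\le1$. Since $y(0)=0$,

$$\int_0^T|\nu\cdot y|\le T\int_0^T|\nu\cdot y'|,\qquad\int_0^T|\pi_ey|^2\le T^2\int_0^T|\pi_ey'|^2.$$

With (3), this gives

$$0\ge I(x)-Tg(p)\ge\int_0^T\lambda(e\cdot y)^2+W(e\cdot y')\,dt.$$

Thus $e\cdot y=0$ and $|e\cdot y'|=1$ a.e., which is impossible. □

**Theorem 2.** *For every $n\ge2$ we have $\overline{\mathscr U_d}=\mathscr M$.*

*Proof.* Since $\mathscr M$ is closed, the following two claims suffice.

*Claim* (a). $\mathscr M\subset\overline{\mathscr U_d}$.

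*Proof of the claim.* Let $u$ and $\eta$ be as in Proposition 2. Let $\delta>0$ be so small that $\delta\rho$ is $\eta/2$-Lipschitz. Then $u+\delta\rho$ satisfies (G), and it satisfies (5) with $\eta/2$ in place of $\eta$. In particular, it has no critical point.

By Lemma 6 with $\Omega=\mathbb R^n$, every solution of (PR) for this potential and a differentiable $h$ also solves (P). Hence $u+\delta\rho\in\mathscr U_d$. Now let $\delta\to0$ and use Proposition 2.

*Claim* (b). $\mathscr U_d\subset\mathscr M$.

*Proof of the claim.* Let $g\notin\mathscr M$ satisfy (G). There is a bounded open set $\Omega$ for which

$$m:=\min_{\overline\Omega}g<\min_{\partial\Omega}g,\qquad K:=\{x\in\overline\Omega:g(x)=m\}\subset\Omega. \tag{9}$$

Let $p$ be a point of the compact set $K$ of maximal norm. Since $n\ge2$, there is a unit vector $e\perp p$. The line $p+\mathbb Re$ meets $K$ only at $p$.

Take $h=h_e$ and $a=b=p$. Sawtooth arcs show that the infimum is at most $mT$. For small $T$, a solution would stay in $\Omega$ by Lemma 1, and would therefore satisfy $g(x)=m$ and $h_e(x')=0$. It would move in $K\cap(p+\mathbb Re)=\{p\}$ with unit speed, which is impossible. □

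**Theorem 3.** (i) *If $n\le2$, then $\mathscr E(h)$ is dense in $\mathscr C(\mathbb R^n)$ for every differentiable superlinear $h$.*

(ii) *If $n\ge3$, the polynomial*

$$H(v)=(v_1^2-1)^2+(v_2^2-v_1^2+1)^2+(v_3-v_1v_2)^2+\sum_{j=4}^nv_j^2$$

*is superlinear, and $\overline{\mathscr E(H)}=\mathscr M$. In particular, for $h=H$ no continuous $g$ that tends to $+\infty$ at infinity gives existence for all $T,a,b$.*

*Proof of* (i). The case $n=1$ follows from Theorem 1, so let $n=2$. If $h^{**}(0)<h(0)$, take $w$ as in (2) for $v=0$. Otherwise let $w\ne0$ be arbitrary.

It suffices to approximate an $L$-Lipschitz function $g_0$, $L>0$, within $2\epsilon$ on a closed ball $B$. Choose a finite net $\{z_j\}$ in $B$, and closed squares $K_j$ centred at $z_j$ with a side parallel to $w$. Put

$$u(x)=\min_j\{g_0(z_j)+2L\operatorname{dist}(x,K_j)\}.$$

Take the net fine enough, and then the squares small enough. Then $|u-g_0|\le\epsilon$ on $B$, the squares are disjoint, and near $K_j$ the minimum is attained by the $j$th term only. On $\Omega=\mathbb R^2\setminus\bigcup K_j$ the function $u$ is locally semiconcave, and from each point it decreases at rate $2L$ in some direction.

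Let $\psi\ge0$ be smooth and bounded, with bounded gradient and zero set $\bigcup K_j$. After scaling $\psi$, we may assume that $\psi\rho$ is $L$-Lipschitz and $|\psi\rho|\le\epsilon$. Then $g=u+\psi\rho$ is bounded below, is within $2\epsilon$ of $g_0$ on $B$, and has no critical point in $\Omega$. Moreover,

$$g=g_0(z_j)\ \text{ on }K_j,\qquad g\ge g_0(z_j)\ \text{ near }K_j. \tag{10}$$

*Claim.* Every affine arc $\ell$ with values in $K_j$ is realizable.

*Proof of the claim.* Suppose first that $\ell'\ne0$. At an interior time, $\ell$ either lies in the interior of $K_j$, or runs along a side and is not at a vertex. Near that time, Lemma 4 gives realizations with values in $K_j$; in the second case we take for $\nu$ the inner normal. Lemma 2 then applies.

If $\ell'=0$ and $h(0)=h^{**}(0)$, there is nothing to prove. In the remaining case, one of the directions $\pm w$ leads from the point $\ell$ along a segment of $K_j$. Replace $\ell$ by a round trip in this segment with velocities $\pm\theta w$, where $\theta>0$ is small. By (2) and (10), neither $\int h^{**}$ nor $\int g$ increases. The first case applies to both halves of the trip. This proves the claim.

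Let $x$ solve (PR) for $g$. By Lemma 6, $h(x')=h^{**}(x')$ a.e. on $x^{-1}(\Omega)$. So $x$ is realizable near each point of that set.

Let $x(t_0)\in K_j$. Take $J$ so close to $t_0$ that $x(J)$ meets no other square and $g(x)\ge g_0(z_j)$ on $J$. Between the first and last visits of $x|_J$ to $K_j$, if there are any, replace $x$ by an affine arc. By Jensen's inequality and (10), neither integral increases. The claim and Lemma 2 show that $x$ is realizable on $J$. Another application of Lemma 2 gives $g\in\mathscr E(h)$.

*Proof of* (ii). With $S=\sqrt{H(v)}$ we have

$$v_1^2\le1+S,\qquad v_2^2\le2S,\qquad|v_3|\le S+|v_1v_2|,\qquad|v_j|\le S\quad(j\ge4).$$

Hence $|v|\le C(1+S)$, and $H$ grows at least quadratically. In particular $\mathscr U_d\subset\mathscr E(H)$. By Theorem 2, it remains to show that $\mathscr E(H)\subset\mathscr M$.

Suppose that $g\in\mathscr E(H)\setminus\mathscr M$, and take $\Omega,m,K$ as in (9). The function

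$$\mu(\sigma)=\max_{x\in K}(x_3-\sigma x_2)$$

is convex. Fix $\sigma>1$ at which it is differentiable, and let $K_\sigma\subset K$ be the set of maximizers. Then

$$x_2=-\mu'(\sigma)\quad\text{for every }x\in K_\sigma. \tag{11}$$

Let $e_1$ be the first coordinate vector. The zeros of $H$ are $\pm e_1$. Take $a=b\in K_\sigma$ and $T$ small. As in Claim (b) of Theorem 2, a solution moves in $K$ with velocities $\pm e_1$. Consequently $K_\sigma$ contains a segment $[p,p+le_1]$ with $l>0$.

Now take $a=p$ and $b=p+\sigma Te_1$, with $\sigma T\le l$. The two vectors

$$v^\pm=\sigma e_1\pm\sqrt{\sigma^2-1}\,(0,1,\sigma,0,\dots,0)$$

have mean $\sigma e_1$ and satisfy $H(v^\pm)=W(\sigma)$. Sawtooth arcs with these velocities show that the infimum is at most $T(m+W(\sigma))$. For small $T$, a solution $x$ therefore stays in $\Omega$ by Lemma 1, so $g(x)\ge m$.

Next,

$$W(s)-W(\sigma)-W'(\sigma)(s-\sigma)=(s-\sigma)^2\big((s+\sigma)^2+2\sigma^2-2\big).$$

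Since $\int_0^Tx_1'=\sigma T$, it follows that $\int_0^TW(x_1')\ge TW(\sigma)$, with equality only if $x_1'=\sigma$ a.e. The other terms of $H$ are nonnegative. The bound on the infimum thus forces

$$x(t)\in K,\qquad x_1'=\sigma,\qquad(x_2')^2=\sigma^2-1,\qquad x_3'=\sigma x_2'\quad\text{a.e.}$$

By the last equation, $x_3-\sigma x_2$ is constant, so $x$ stays in $K_\sigma$. By (11), $x_2$ is constant. This contradicts $(x_2')^2=\sigma^2-1>0$. □

*Remarks.* (a) Rough potentials cannot be avoided in Theorem 2, because $\mathscr U_d\cap C^2\subset\mathscr Q$.

To see this, let $g\in C^2\setminus\mathscr Q$ satisfy (G), and take $p,e$ from Lemma 5. Use orthonormal coordinates $(s,z)$, with $s$ along $e$. By (3), $g_s(p)=0<g_{ss}(p)$. On a product neighbourhood of $p$, therefore, $g(\cdot,z)$ has a unique minimum point $\sigma(z)$, and $\sigma$ is Lipschitz.

Suppose that $x=(s,z)$ solves (P) with $h=h_e$, $a=b=p$ and $T$ small. It stays in this neighbourhood by Lemma 1. The Euler equation $2z''=\nabla_zg(x)$, together with $z(0)=z(T)$, gives $|z'|=O(T)$. Hence $|(\sigma\circ z)'|<1$. So $\sigma\circ z$ is a uniform limit of functions with slopes $\pm1$ and the end values of $s$. It follows that

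$$I(x)\le\int_0^Tg(\sigma(z),z)+|z'|^2\,dt.$$

This forces both $s=\sigma\circ z$ and $|s'|=1$ a.e., a contradiction.

Here $C^2$ cannot be replaced by $C^{1,\alpha}_{\rm loc}$ for any $\alpha<1$. For $n\ge2$ and small $\delta>0$, the function $x_1+x_2^2+\delta\rho(x)$ belongs to $\mathscr U_d$ by Lemma 6. It does not belong to $\mathscr Q$, since $\mathscr Q$ is closed and does not contain $x_1+x_2^2$.

(b) For $n\ge2$, Theorems 1 and 2 and the last example give $\mathscr Q\subsetneq\mathscr M$. The class $\mathscr Q$ contains the continuous quasiconcave functions, but a universal potential need not be quasiconcave. An element of $\mathscr D_n$ built on two disjoint polytopes is an example.

(c) The theorems identify the closures of $\mathscr U$ and $\mathscr U_d$, and neither set is closed. The function $x_1^2$ belongs to $\mathscr Q$, but with $h=h_{e_1}$ and $a=b=0$ it gives the classical problem without a solution. The weaker statement suggested in [C-M], in which $h$ too is restricted to a dense set, is not decided here.
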